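# On the Functions Learned by Infinitely Deep Networks on the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight distribution and the activation function of a deep network define a prior on functions. Hayou, Doucet and Rousseau (2019) proposed to choose them on the Edge of Chaos, with a coefficient $\beta_q$ of the order of the depth, and introduced the activation $x+\alpha\tanh x$ to make $\beta_q$ large. We determine what this prior can learn when depth and width go to infinity proportionally. For every Boolean function, three quantities are polynomially equivalent: the number of examples that the posterior needs, minus the logarithm of the prior probability, and the size of the smallest circuit. The network therefore learns exactly the class P/poly from polynomially many examples. The main step shows that, on any $n$ inputs, the infinite network is indistinguishable from a random circuit of size $\mathrm{poly}(n)$, even on exponentially rare events. We also show that the equivalence fails when $\beta_q$ is not of the order of the depth.

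## 1 Introduction

Wide networks with i.i.d. Gaussian weights are approximately Gaussian processes (Neal, 1996; Lee et al., 2018). Their correlations converge exponentially fast in the depth, except on a curve of hyperparameters called the Edge of Chaos (EOC); see Poole et al. (2016) and Schoenholz et al. (2017). Hayou et al. (2019) proved that $1-c^l\sim\beta_q/l$ on this curve for smooth activations. They recommended the rule $\beta_q\approx L$ at depth $L$, and argued that a non-degenerate Bayesian prior requires both the EOC and a suitable activation. This leaves open which functions such a prior favours.

Valle-Pérez et al. (2019) and Mingard et al. (2025) gave evidence that network priors favour Boolean functions of low descriptional complexity. Buzaglo et al. (2024) bounded from below the prior mass of narrow teachers, with a loss that grows with the size of the student. Vaintrob and Hänni (2026) study how learnability depends on width in the mean-field scaling. Jacot (2025) and Musat (2026) relate minimal weight norms, rather than prior probabilities, to circuit size and Kolmogorov complexity. For depth proportional to width, Li et al. (2022) derived a diffusion limit for the covariance. Hanin and Zlokapa (2024) and Hanin and Jiang (2026) studied the evidence and the predictive posterior of such weakly non-linear networks.

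We prove three results. The main one is that the infinitely deep and wide network can be replaced, on $n$ inputs, by a random circuit of size $\mathrm{poly}(n)$. Reducing the width would not be enough for this, since infinitely many non-linear layers would remain. The second is the complementary bound: small circuits have large prior mass. Together they identify the inductive bias of the network with circuit complexity. The third shows that the rule $\beta_q\approx L$ is needed. Proofs are in the Appendix.

## 2 On diffusion approximations of networks on the Edge of Chaos

### 2.1 Setup and notations

For an input $a\in\{\pm1\}^d$, let $\bar a=(1,a)/\sqrt{d+1}$. The network has width $N$, depth $L$ and activation $\phi_\alpha(x)=x+\alpha\tanh x$ with $\alpha>0$:
$$y^1(a)=W^1\bar a,\qquad y^{l+1}(a)=W^{l+1}\phi_\alpha(y^l(a))+B^{l+1},\quad 1\le l\le L .$$
All parameters are independent, with $W^1_{ij}\sim\mathcal N(0,1)$, and $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $B^l_i\sim\mathcal N(0,\sigma_b^2)$ for $l\ge2$. We denote by $\Pi_N$ the law of the Boolean function $a\mapsto\operatorname{sign}y_1^{L+1}(a)$.

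Let $Z$ be a standard Gaussian variable. We take the point of the EOC with limiting variance $q=1$:
$$\sigma_w^{-2}=\mathbb E[\phi_\alpha'(Z)^2],\qquad \sigma_b^2=1-\sigma_w^2\,\mathbb E[\phi_\alpha(Z)^2],\qquad \beta_q=\frac{2\,\mathbb E[\phi_\alpha'(Z)^2]}{\mathbb E[\phi_\alpha''(Z)^2]} .$$
Thus $\beta_q\asymp\alpha^{-2}$ as $\alpha\to0$. Throughout, $d$ is fixed while $N,L\to\infty$ with
$$1\ll\beta_q\ll L^2,\qquad L/N\to\rho\in[0,\infty),\qquad L/\beta_q\to\tau\in[0,\infty].$$
The condition $\beta_q\ll L^2$ says that $L$ is much larger than the depth scale $1/\alpha$ of the variance. Constants $c,C>0$ depend only on $(\rho,\tau)$, and never on $d$.

**Definition 1.** The network is *tuned* if $\rho,\tau\in(0,\infty)$, so that $\beta_q\asymp L\asymp N$.

Let $h_j$ be the coefficients of $\tanh$ in the orthonormal Hermite basis. Define
$$\kappa(x)=\sum_{j\ge0}p_jx^j,\qquad p_j=\frac{2h_j^2}{\sum_i i(i-1)h_i^2}\ \ (j\ge3\text{ odd}),\qquad p_0=\sum_{j\ge3}(j-1)p_j ,$$
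with all other $p_j$ equal to zero. Expanding $\phi_\alpha$ in this basis gives
$$\sigma_b^2=p_0/\beta_q,\qquad \alpha^2\sigma_w^2h_j^2=p_j/\beta_q\quad(j\ge3).\tag{1}$$

**Lemma 1.** Let $w_j=e^{-\pi\sqrt j}$. For odd $j\ge3$ we have $p_j\asymp j^{-1/2}w_j$.

Power series act on matrices entrywise. For a power series $F$ and a covariance matrix $K$, we write
$$\hat F(K)_{ab}=\sqrt{K_{aa}K_{bb}}\;F\big(K_{ab}/\sqrt{K_{aa}K_{bb}}\big).$$

### 2.2 Limiting behaviour of the variance and the covariance

Let $Q_l$ be the covariance matrix of $(y_1^{l+1}(a))_a$ given the first $l$ layers, and let $r_l(a)=Q_l(a,a)$.

**Proposition 1.**

(i) $\max_{l,a}|r_l(a)-1|\to0$ in probability.

(ii) Let $\tau<\infty$. There are positive diagonal matrices $D_l$ such that the processes $t\mapsto(D_l^{-1}Q_lD_l^{-1})_{l=\lfloor tL\rfloor}$ are tight. Every limit point is a continuous positive semidefinite process with $K_0(a,b)=\langle\bar a,\bar b\rangle$ and
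$$dK_t=\tau\hat\kappa(K_t)\,dt+dM_t,\qquad d\langle\operatorname{Tr}(UM)\rangle_t=2\rho\operatorname{Tr}(UK_tUK_t)\,dt\tag{2}$$
for all symmetric $U$, where $M$ is a local martingale. Along the same subsequence, $\Pi_N$ converges to the law of the signs of a vector that is $\mathcal N(0,K_1)$ given $K_1$.

(iii) If the network is tuned, the whole sequence $\Pi_N$ converges to a limit $\Pi$.

The martingale in (2) is that of Li et al. (2022). The drift differs from theirs because the EOC pins the variance to 1.

## 3 Edge of Chaos and circuit complexity

The network is tuned in Sections 3.1 to 3.3.

### 3.1 What the network learns

Let $g:\{\pm1\}^d\to\{\pm1\}$ and let $\mu$ be a distribution on inputs. Draw $n$ inputs from $\mu$, then draw $g'$ from $\Pi$ conditioned to agree with $g$ on them. Let $R_n(g,\mu)=\mathbb E[\mu(g'\ne g)]$ be the expected test error.

**Definition 2.** The *sample complexity* of $g$ is $n(g)=\min\{n\ge1:\sup_\mu R_n(g,\mu)\le1/4\}$. Its *prior cost* is $I(g)=-\log\Pi(g)$. Its *size* is $d$ plus the least number of NAND gates in a circuit computing $g$.

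**Theorem 1.** There is an absolute constant $b$ such that, for all $d$ and all $g$,
$$n(g)\le4I(g)+5,\qquad I(g)\le C\operatorname{size}(g)^{33},\qquad \operatorname{size}(g)\le C\,(n(g)+d)^b .$$
Moreover, for every $\mu$ and $n\ge1$, some circuit of size at most $C(n+d)^b$ has error at most $R_n(g,\mu)+1/(12n)$ under $\mu$.

A sequence of Boolean functions is thus learned from polynomially many examples if and only if it belongs to P/poly. The prior does not depend on $g$, $\mu$ or $n$.

*Example.* By Shannon's counting argument, the lexicographically first function of maximal size has size $2^{\Omega(d)}$. Its Kolmogorov complexity is $O(\log d)$, yet Theorem 1 gives $\Pi(g)\le\exp(-2^{\Omega(d)})$. So Kolmogorov complexity cannot replace circuit size in the theorem.

### 3.2 From networks to circuits

**Proposition 2 (Compression of depth and width).** There are an absolute constant $b_0$ and $n_0=n_0(\rho,\tau)$ with the following property. For every $n\ge\max(d,n_0)$ there is a probability $\tilde\Pi_n$ on functions of size at most $n^{b_0}$ such that
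$$|\tilde\Pi_n(A)-\Pi(A)|\le\frac{\Pi(A)}n+e^{-n}$$
for every event $A$ that depends on the values at no more than $n$ inputs.

The same $\tilde\Pi_n$ serves for all sets of $n$ inputs. The error is relative, so the approximation survives conditioning on data.

Entrywise approximations of $K_t$ do not suffice here. The matrix can have exponentially small eigenvalues, and the posterior can amplify the corresponding directions. We therefore measure every error relative to $K_t$ itself. Lemma 1 implies that the function space of the kernel $\sum_jw_jx^j$ on $n$ points is an algebra with polynomial constants. We show that the drift keeps $K_t$ polynomially comparable to this kernel. The error of a time discretization can then be absorbed into the finite-width noise.

### 3.3 From circuits to networks

**Proposition 3.** For every $g$, $\Pi(g)\ge\exp(-C\operatorname{size}(g)^{33})$.

The proof changes the variance of the weights by a factor $1+O(1/L)$ in a few directions per layer. This costs $O(N/L^2)$ in relative entropy per layer, hence $O(N/L)$ in total. The directions are chosen so that they run an error-correcting version of the circuit.

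### 3.4 Choice of $\beta_q$

**Proposition 4 (The rule $\beta_q\approx L$ is needed).**

(i) If $\tau=0$, then $\Pi_N$ concentrates on linear threshold functions.

(ii) If $\tau=\infty$, then $\Pi_N$ concentrates on the two constant functions.

(iii) If $0<\tau<\infty$ and $\rho=0$, then any parity $g$ of $\lfloor d/2\rfloor$ bits satisfies
$$\limsup_N\Pi_N(g)\le\exp\Big(-\frac1{5\pi}\Big[\binom d{\lfloor d/2\rfloor}-1\Big]\Big).$$

Parities have size $O(d)$. Among the scalings of Section 2.1, the limiting prior cost is therefore polynomially equivalent to circuit size if and only if the network is tuned.

## 4 Discussion

The rule $\beta_q\approx L$ was derived from the propagation of a single correlation. Theorem 1 shows that, at depth proportional to width, it turns an i.i.d. Gaussian prior into a circuit-complexity prior. Such a network learns every small circuit, and its unbounded depth and width allow it to learn nothing more from polynomially many examples.

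Several questions remain open. Proposition 2 concerns the limit $N\to\infty$ and gives no rate in $N$. Its proof uses the two-sided decay in Lemma 1, so it does not cover Tanh or ELU tuned through $\sigma_b\to0$. We have not treated $L/N\to\infty$ or optimized the exponents. Finally, the results concern sample complexity and do not say that the posterior can be sampled efficiently.

## A Proofs

### A.1 The diffusion limit: Lemma 1 and Proposition 1

*Proof of Lemma 1.* We have $\tanh x=\int_0^\infty\sin(\omega x)/\sinh(\pi\omega/2)\,d\omega$. Hence, for odd $j$,
$$\sqrt{j!}\,|h_j|=|\mathbb E\tanh^{(j)}(Z)|=\int_0^\infty\frac{\omega^je^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega .$$
The numerator is at most $(j/e)^{j/2}e^{-(\omega-\sqrt j)^2/2}$, and it is of order $(j/e)^{j/2}$ on $[\sqrt j,\sqrt j+1]$. So the integral is of order $(j/e)^{j/2}e^{-\pi\sqrt j/2}$. Stirling's formula concludes. ∎

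**Lemma 2.** Let $e_{l+1}=(1-\lambda_l)e_l+\lambda_lb_l+\xi_l$ with $\lambda_l\in[\lambda,1]$. Assume that every sum of at most $\lceil1/\lambda\rceil$ consecutive $\xi_l$ has modulus at most $\eta$. Then
$$|e_l|\le e^{-\lambda l}|e_0|+\max_{i<l}|b_i|+2\eta .$$

*Proof.* The weights $\omega_i=\prod_{i<j<l}(1-\lambda_j)$ increase with $i$ and satisfy $\sum_i\lambda_i\omega_i\le1$. This gives the first two terms. Cut $\sum_i\omega_i\xi_i$ into blocks of length $\lceil1/\lambda\rceil$, starting from the end. By Abel summation, block number $k\ge0$ contributes at most $e^{-k}\eta$. ∎

*Proof of Proposition 1 (i) and (ii).* Let $\varphi=\sigma_w\phi_\alpha$ and $m(r)=\mathbb E\varphi'(\sqrt rZ)$. Then $m(1)=1+O(\alpha^2)$, and $-m'(r)\asymp\alpha$ on $[1/2,2]$. For $y\sim\mathcal N(0,r)$ write
$$\varphi(y)=m(r)y+\alpha\sigma_w\chi_r(y).$$
We have $|\chi_r(y)|\le|y|$. By integration by parts, $\chi_r(y)$ is uncorrelated with every variable jointly Gaussian with $y$.

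(i) Until $r_l=r_l(a)$ leaves $[1/2,2]$, the conditional mean of $r_{l+1}$ is $m(r_l)^2r_l+O(\alpha^2)$. So $e_l=r_l-1$ satisfies the recursion of Lemma 2 with $e_0=0$, $\lambda_l\asymp\alpha$ and $b_l=O(\alpha)$. The $\xi_l$ are martingale differences with $L^4$ norm $O(N^{-1/2})=O(L^{-1/2})$. By Burkholder's inequality on $O(\alpha L)$ blocks, the hypothesis of Lemma 2 fails with probability $O(\eta^{-4}(\alpha L)^{-1})$. This tends to 0 for every $\eta>0$.

(ii) Let $D_l(a,a)=\prod_{i<l}m(r_i(a))$ and $K^l=D_l^{-1}Q_lD_l^{-1}$. By (i), we may stop the process when some $|r_l(a)-1|$ exceeds a sequence tending slowly to 0. Before that time, (1) gives
$$\mathbb E[K^{l+1}-K^l\mid\text{past}]=\beta_q^{-1}\big(\hat\kappa(K^l)+o(\operatorname{Tr}K^l)\big).$$
Given the past, $K^{l+1}$ is an average of $N$ i.i.d. matrices. The conditional covariance of its entries $ab$ and $a'b'$ is
$$N^{-1}\big(K^l_{aa'}K^l_{bb'}+K^l_{ab'}K^l_{ba'}+o((\operatorname{Tr}K^l)^2)\big),$$
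and the increments have fourth moments $O(L^{-2}(\operatorname{Tr}K^l)^4)$. These are the usual conditions for tightness and for limit points to solve the martingale problem (2); see Ethier and Kurtz (1986, Chapter 7).

The diagonal entries of a solution are geometric Brownian motions, so they are positive. Gaussian orthant probabilities are continuous at such matrices and invariant under positive diagonal conjugation. This proves (ii). Part (iii) is proved at the end of A.2. ∎

### A.2 Compression: Proposition 2

Fix $n\ge\max(d,n_0)$, a set of at most $n$ inputs, and any solution $K$ of (2) restricted to this set. Exponents in $n^{O(1)}$ are absolute, and constants are absorbed by taking $n_0$ large. An event is *overwhelming* if it fails with probability at most $e^{-n^2}$ times a fixed polynomial in $n$.

We write $\circ$ for the entrywise product of matrices. Products and powers of vectors are also entrywise. For $V\succeq0$, a symmetric matrix $E$ and a vector $f$, let
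$$|E|_V=\inf\{\eta:-\eta V\preceq E\preceq\eta V\},\qquad\|f\|_V=|ff^T|_V^{1/2}.$$
The Schur product theorem gives $|E\circ E'|_{V\circ V'}\le|E|_V|E'|_{V'}$. Finally set
$$S(x)=\sum_{j\ge0}w_jx^j,\qquad J=n^3,\qquad\gamma=J+2 .$$

#### An algebra of kernels

**Lemma 3.** Let $\Gamma$ be a correlation matrix of order at most $n$, and let $S=S(\Gamma)$.

(i) $\sum_{j>J}(j+1)w_j\Gamma^{\circ j}\preceq e^{-n}S$.

(ii) $|E\circ E'|_S\le\gamma|E|_S|E'|_S$ and $\|ff'\|_S\le\sqrt\gamma\,\|f\|_S\|f'\|_S$.

(iii) Let $K'\succeq0$ satisfy $|K'-\Gamma|_S\le\eta$, where $e^{-n}\le\eta\le n^{-c_0}$ and $c_0$ is a large absolute constant. Let $\nu_a=\sqrt{K'_{aa}}$, and let $F(x)=\sum_jb_jx^j$ with $0\le b_j\le Cw_j$. Then
$$\|\nu^{\pm1}-\mathbf 1\|_S+|\hat F(K')-F(\Gamma)|_S\le n^{O(1)}\eta .$$

By diagonal conjugation, the bound on $\hat F$ also holds with $\Gamma,F(\Gamma),S$ replaced by $K,\hat F(K),\hat S(K)$, for any covariance matrix $K$ with positive diagonal.

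*Proof.* (i) We use a tensor form of Newton interpolation, in the spirit of Kergin (1980). Let $\Gamma$ be the Gram matrix of unit vectors $v_1,\dots,v_m$, and let $v$ be one of them. Expand $v^{\otimes j}$ from left to right: when a term already contains $i$ differences, split its next factor as $(v-v_{i+1})+v_{i+1}$. Terms containing $m$ differences vanish.

Now expand the differences. This gives at most $\sum_{i<n}\binom ji2^i\le(2j+1)^n$ terms. Up to a sign and a permutation of factors, each is $v^{\otimes k}$, with $k<n$, tensored with unit vectors that do not depend on $v$. So for any coefficients $x_a$,
$$\Big|\sum_ax_av_a^{\otimes j}\Big|\le(2j+1)^n\max_{k<n}\Big|\sum_ax_av_a^{\otimes k}\Big| .$$
Hence $\Gamma^{\circ j}\preceq(2j+1)^{2n}w_n^{-1}S$. For $j>n^3$ we have $(j+1)w_j(2j+1)^{2n}w_n^{-1}\le e^{-\sqrt j}$. Summing over $j$ gives (i).

(ii) Since $w_iw_j\le w_{i+j}$, part (i) gives $S\circ S\preceq\sum_j(j+1)w_j\Gamma^{\circ j}\preceq\gamma S$.

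(iii) Write $K'-\Gamma=\sum_{k\le n}\epsilon_kf_kf_k^T$ with $|\epsilon_k|\le\eta$ and $\|f_k\|_S\le1$. Then $\nu^2-\mathbf 1=\sum_k\epsilon_kf_k^2$ has norm at most $n\sqrt\gamma\,\eta$. The binomial series and (ii) give the bound on $\nu^{\pm1}$.

Since $\|\mathbf 1\|_S\le1$ and $|\Gamma|_S\le e^\pi$, the correlation matrix $\Gamma'$ of $K'$ satisfies $\eta':=|\Gamma'-\Gamma|_S\le n^{O(1)}\eta$. We have $w_j\Gamma^{\circ i}\preceq S$ for $i\le j$. The binomial formula and (ii) therefore give, for $j\le J$,
$$w_j|\Gamma'^{\circ j}-\Gamma^{\circ j}|_S\le(1+\gamma\eta')^j-1\le n^{O(1)}\eta .$$
Applying (i) to $\Gamma'$ shows first that $S(\Gamma')\preceq3S$, and then that the terms $j>J$ contribute $O(e^{-n})$. Thus $|F(\Gamma')-F(\Gamma)|_S\le n^{O(1)}\eta$. It remains to multiply entrywise by $\nu\nu^T$ and use (ii). ∎

#### Regularization by the drift

**Lemma 4.** Let $V_t\succeq0$ be adapted, absolutely continuous and non-decreasing, of order at most $n$. Let $M$ be a continuous symmetric local martingale with $M_0=0$ and
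$$d\langle\operatorname{Tr}(UM)\rangle\le\theta^2\operatorname{Tr}(UVUV)\,dt$$
for all symmetric $U$. Then $\sup_{t\le\ell}|M_t|_{V_t}\le6n\theta\sqrt\ell$ with probability at least $1-e^{-n^2}$.

*Proof.* Replacing $V$ by $V+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume $V\succ0$. Let $Y=\operatorname{Tr}(V^{-1}MV^{-1}M)$, so that $|M|_V^2\le Y$. The growth of $V$ decreases $Y$. By Itô's formula, $dY\le n^2\theta^2dt+d\mathcal M$, where $\mathcal M$ is a local martingale with $d\langle\mathcal M\rangle\le4\theta^2Y\,dt$.

Stop when $Y$ reaches $y=36n^2\theta^2\ell$. If this happens before time $\ell$, then $\mathcal M$ has reached $y/2$ with bracket at most $4\theta^2y\ell$. This has probability at most $\exp(-y/(32\theta^2\ell))\le e^{-n^2}$. ∎

Consider any solution of (2) in which the drift is replaced by a positive semidefinite process. Let $V_t$ be its value at time $s$ plus the drift integrated over $[s,t]$. Apply Lemma 4 with $V+\epsilon I$ and $\theta^2=8\rho$, stopping when $|K-V|_{V+\epsilon I}=1$, and let $\epsilon\downarrow0$. For $\ell\le n^{-3}$ we obtain, with overwhelming probability,
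$$|K_t-V_t|_{V_t}\le Cn\sqrt\ell,\qquad s\le t\le s+\ell .\tag{3}$$

Let $S_t=\hat S(K_t)$. We always have $K_t+\hat\kappa(K_t)\preceq CS_t$. Also $S_0\succ0$, because $K_0^{\circ j}\to I$.

**Lemma 5.** Let $e^{-n}\le\ell\le n^{-c_1}$, where $c_1$ is a large absolute constant. Given the past at time $s$, and provided $S_s\succ0$, the following hold with overwhelming probability for all $t\in[s,s+\ell]$:

(a) $|K_t-K_s|_{S_s}+|\hat\kappa(K_t)-\hat\kappa(K_s)|_{S_s}+|S_t-S_s|_{S_s}\le n^{O(1)}\sqrt\ell\le1/2$;

(b) $K_t\succeq n^{-2}(t-s)^2S_s$.

*Proof.* Shift time so that $s=0$, and conjugate so that the initial matrix has unit diagonal. Write $S=S_s$ and assume (3).

(a) As long as $|K_t-K_s|_S\le n^2\sqrt\ell$, Lemma 3(iii) gives $S_t\preceq2S$. Hence $|V_t-K_s|_S\le C\ell$ and $V_t\preceq CS$. Then (3) improves the bound to $|K_t-K_s|_S\le Cn\sqrt\ell$. By continuity this holds on the whole interval, and Lemma 3(iii) gives the other two terms.

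(b) The series $\kappa$ has no even terms of positive degree, and we recover them from the bias. Let $\nu_t(a)=\sqrt{K_t(a,a)}$, let $\bar\nu_t$ be its average over $[0,t]$, and let $\zeta=\bar\nu_t/\nu_t$. By Lemma 3, $\|\zeta-\mathbf 1\|_S\le n^{O(1)}\sqrt\ell$. By (3) and Jensen's inequality,
$$K_t\succeq\tfrac12V_t\succeq\tfrac12\tau p_0\int_0^t\nu_u\nu_u^T\,du\succeq ct\,\bar\nu_t\bar\nu_t^T .$$
So the correlation matrix $\Gamma_t$ of $K_t$ satisfies $\Gamma_t^{\circ(j+1)}\succeq ct\,(\zeta\zeta^T)\circ\Gamma_t^{\circ j}$ for all $j$.

Let $F_o$ and $F_e$ be the odd and even parts of $\sum_{j\le J}w_jx^j$. By Lemma 1,
$$K_t+\hat\kappa(K_t)\succeq ctJ^{-1/2}\big[\hat F_o(K_t)+(\zeta\zeta^T)\circ\hat F_e(K_t)\big].$$
By Lemma 3, the bracket is within $n^{O(1)}\sqrt\ell$ of $S$ in $|\cdot|_S$, so it dominates $S/2$. Finally $K_u\preceq2V_t$ for $u\le t$, and therefore
$$K_t\succeq\tfrac12V_t\succeq c\int_0^t\big(K_u+\hat\kappa(K_u)\big)\,du\succeq ct^2J^{-1/2}S .\qquad∎$$

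#### A network of polynomial size

We use two time scales, $t_1=n^{-c_2}$ and $\delta=n^{-c_3}$. The integer $c_2$ is chosen large first, and $c_3$ larger afterwards. The exponents in the estimates below do not depend on $c_2$ or $c_3$.

We start with a recursive tensor sketch, an idea taken from Ahle et al. (2020). Let $\mathsf D=n^{10}\delta^{-2}$, and let the $\Omega_j$ be independent matrices with $\mathsf D$ rows and $\mathcal N(0,1/\mathsf D)$ entries. For $v\ne0$, set
$$z_0=1,\qquad z_{j+1}=\Omega_j\big(z_j\otimes v/|v|\big),\qquad\Psi(v)=|v|\,(\sqrt{p_j}\,z_j)_{j\le J}.$$
Suppose that at most $n$ vectors have Gram matrix $K$, with correlation matrix $\Gamma$. Let $\operatorname{Sk}(K)$ be the Gram matrix of their images under $\Psi$. By rotation invariance, its law depends only on $K$.

On a fixed subspace of dimension at most $n$, the singular values of $\Omega_j$ lie within $3n/\sqrt{\mathsf D}$ of 1, except with probability $2e^{-2n^2}$. By induction and the Schur product theorem, the Gram matrix of the $z_j$ lies between $(1\pm3n/\sqrt{\mathsf D})^{2j}\Gamma^{\circ j}$. With Lemma 3(i), we get with overwhelming probability
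$$|\operatorname{Sk}(K)-\hat\kappa(K)|_{\hat S(K)}\le\delta .\tag{4}$$

The small network has $1/\delta$ independent steps and starts from $v_0(a)=\bar a$. At step $i$, draw a sketch $\Psi_i$ and form the concatenation $x_i(a)=(v_i(a),\Psi_i(v_i(a)))$. Draw also a positive semidefinite process $H$ of the same dimension, with
$$H_0=\operatorname{diag}(I,0),\qquad\text{constant drift }\tau\operatorname{diag}(0,I),$$
and bracket as in (2). Such a process exists: as in Proposition 1, take a limit point of the Wishart chain with this drift added at each step. We fix one choice of its law. Set
$$v_{i+1}(a)=H_\delta^{1/2}x_i(a).$$
The output is $\operatorname{sign}\langle\xi,v_{1/\delta}(a)\rangle$, with $\xi$ a standard Gaussian vector. The dimension grows by at most $J\mathsf D+1$ per step, so it stays polynomial. The construction does not depend on the chosen inputs.

For $t\in[i\delta,(i+1)\delta]$, let $\tilde K_t(a,b)=x_i(a)^TH_{t-i\delta}\,x_i(b)$. The bracket in (2) keeps its form under congruence. Hence $\tilde K$ is continuous, starts at $K_0$, and solves
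$$\text{equation (2) with }\hat\kappa(K_t)\text{ replaced by }\tilde b_t=\operatorname{Sk}(\tilde K_{i\delta}).\tag{5}$$

#### Comparison with the infinite network

Apply Lemma 5 to the intervals of length $\delta$ on the grid, and to the intervals of length $2t_1$ that start at multiples of $t_1$. The condition $S_s\succ0$ propagates by (a). We work on the overwhelming event where these conclusions, (3) and (4) all hold. Then
$$S_t\preceq2n^2t_1^{-2}K_t,\qquad t_1\le t\le1.\tag{6}$$
Moreover, for $t\in[i\delta,(i+1)\delta)$ and $\eta\le t_1$, Lemma 3(iii), Lemma 5(a) and (4) give
$$|\tilde K_{i\delta}-K_{i\delta}|_{S_{i\delta}}\le\eta\quad\Longrightarrow\quad|\tilde b_t-\hat\kappa(K_t)|_{S_t}\le n^{O(1)}(\eta+\sqrt\delta).\tag{7}$$

*Step 1: coupling on $[0,t_1]$.* The matrix $K_0$ may be singular, so this interval needs a separate argument. Let $G_t=K_0+\tau t\,\kappa(K_0)$.

The constant input coordinate gives $\mathbf 1\mathbf 1^T\preceq(d+1)K_0$, hence $K_0^{\circ j}\preceq(d+1)K_0^{\circ(j+1)}$. With Lemmas 1 and 3(i), this yields
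$$n^{-O(1)}\,t\,S_0\preceq G_t\preceq CS_0 .\tag{8}$$
For $t>0$ let $X_t=G_t^{-1/2}K_tG_t^{-1/2}$, and define $\tilde X_t$ from $\tilde K_t$ in the same way. By (3), Lemma 5(a) and (8),
$$\|X_t-I\|\le n^{O(1)}\sqrt\ell\le1/4\qquad\text{for }t\le\ell,\quad\ell\in\{\delta,2t_1\}.\tag{9}$$
Similarly, (3) applied to $\tilde K$, together with (4) and (8), gives $\|\tilde X_t-I\|\le n^{O(1)}\sqrt\delta$ for $t\le\delta$.

By the martingale representation theorem,
$$dM=\sqrt\rho\;G^{1/2}X^{1/2}\,d\mathsf B\,X^{1/2}G^{1/2},$$
where $\mathsf B$ is a symmetric matrix Brownian motion with $d\langle\operatorname{Tr}(U\mathsf B)\rangle=2\operatorname{Tr}(U^2)\,dt$. The martingale part $\tilde M$ of $\tilde K$ has the same form with $\tilde X$. We realize both processes with the same $\mathsf B$, making them conditionally independent given $\mathsf B$. Then $\mathsf B$ is a Brownian motion for the joint filtration. This is the Yamada–Watanabe construction (Karatzas and Shreve, 1991, §5.3.D).

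Let $\epsilon=\delta^{1/4}$, and let $T$ be the first time at which $\|X_t-\tilde X_t\|\ge\epsilon$, capped at $t_1$. The bounds above give $T>\delta$. The matrix square root is Lipschitz on $\{X\succeq I/2\}$. We may therefore apply Lemma 4, with $V=G$ and $\theta=C\epsilon$, to the martingale
$$\int\mathbb 1\{\|X-\tilde X\|\le\epsilon,\ \|X-I\|\le1/4\}\,d(M-\tilde M).$$
With overwhelming probability, $|M_t-\tilde M_t|_{G_t}\le Cn\epsilon\sqrt{t_1}$ for $t\le T$.

We now use (7) twice. Up to time $T$ we have $|K_t-\tilde K_t|_{S_0}\le C\epsilon$ by (8). Integrating (7) and adding the martingale improves this to
$$|K_t-\tilde K_t|_{S_0}\le n^{O(1)}\epsilon\sqrt{t_1}.$$
By (7) again, the integrated drifts differ by at most $t\,n^{O(1)}(\epsilon\sqrt{t_1}+\sqrt\delta)$ in $|\cdot|_{S_0}$. The factor $t$ cancels against the lower bound in (8), so
$$\|X_t-\tilde X_t\|\le n^{O(1)}(\epsilon\sqrt{t_1}+\sqrt\delta)\le\epsilon/2,\qquad t\le T .$$
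By continuity $T=t_1$. Hence $|\tilde K_{t_1}-K_{t_1}|_{K_{t_1}}\le\epsilon$.

*Step 2: change of measure on $[t_1,1]$.* This is a coupling by change of measure, as in Arnaudon et al. (2006). On the event of Step 1, put
$$\Theta_{t_1}=K_{t_1}^{1/2}\big(K_{t_1}^{-1/2}\tilde K_{t_1}K_{t_1}^{-1/2}\big)^{1/2}K_{t_1}^{-1/2}.$$
Let $\Theta_t$ move linearly to $I$ on $[t_1,2t_1]$, and let $\Theta_t=I$ afterwards. By (9), $\|K_t^{-1/2}(\Theta_t-I)K_t^{1/2}\|\le C\epsilon$.

Redefine $\tilde K$ after $t_1$ by $\tilde K_t=\Theta_tK_t\Theta_t^T$, and define $\tilde b_t$ from it with fresh independent sketches. This process is continuous at $t_1$, has the bracket required in (5), and ends at $\tilde K_1=K_1$. Its drift exceeds the one in (5) by
$$\Delta_t=\tau\big(\Theta_t\hat\kappa(K_t)\Theta_t^T-\tilde b_t\big)+\dot\Theta_tK_t\Theta_t^T+\Theta_tK_t\dot\Theta_t^T .$$
By (6) and (7), $|\Delta_t|_{\tilde K_t}\le n^{O(1)}t_1^{-2}\epsilon$. For $c_3$ large, we thus have with overwhelming probability
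$$\frac1{2\rho}\int_{t_1}^1\|\tilde K_t^{-1/2}\Delta_t\tilde K_t^{-1/2}\|_F^2\,dt<n^{-5}.$$

Stop if Step 1 fails, if $\tilde K$ becomes singular, or if this integral reaches $n^{-5}$. Let $d\mathbb P'=\mathcal Z\,d\mathbb P$ be the Girsanov change of measure that removes $\Delta$ up to the stopping time. The bracket of $\log\mathcal Z$ is at most $n^{-5}$. Therefore $\mathbb E\mathcal Z^2\le2$, and $|\mathcal Z-1|\le1/n$ with overwhelming probability.

Let $\mathcal G$ be the event that no stopping occurs and $|\mathcal Z-1|\le1/n$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal G^c)+\mathbb P'(\mathcal G^c)\le e^{-n^2/3}$.

Under $\mathbb P'$, the law of $\tilde K_{t_1}$ and the conditional laws of the sketches are unchanged, and $\tilde K$ solves (5) until it is stopped. On each grid interval, (5) has locally Lipschitz coefficients on the positive definite cone, so its solution is unique until it leaves this cone. Hence $\tilde K$ agrees on $\mathcal G$ with a copy of the Gram process of the small network.

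Draw the labels as the signs of a $\mathcal N(0,K_1)$ vector, and let $\mathbb P_{\rm net}$ be the law of the labels of the small network. We have shown that $\mathbb P_{\rm net}(A)\ge\mathbb P'(A\cap\mathcal G)$ for every label event $A$. Applying this to $A$ and to $A^c$ gives
$$|\mathbb P_{\rm net}(A)-\mathbb P(A)|\le\mathbb P(A)/n+e^{-n^2/3}.\tag{10}$$

*Step 3: rounding.* For each input, $\mathbb E|v_i(a)|^2\le e^{\tau\kappa(1)}$. The drift in (5) is non-negative, so $\tilde K_t(a,a)$ dominates a geometric Brownian motion, and $\mathbb E|v_i(a)|^{-2}\le e^{2\rho}$. Each $\operatorname{Tr}H_\delta$ has polynomial expectation.

Use Markov's inequality and a union bound over the $2^d\le2^n$ inputs. Except with probability $e^{-n^2/2}$, all weights are at most $e^{n^2}$ in modulus, all $|v_i(a)|$ lie in $[e^{-n^2},e^{n^2}]$, and all outputs are at least $e^{-2n^2}$ in modulus.

Each step is then Lipschitz near these values, with constant $e^{\mathrm{poly}(n)}$. Arithmetic with $\mathrm{poly}(n)$ bits therefore gives the correct sign at every input, and the function has size at most $n^{b_0}$. On the exceptional event, replace the function by a constant. This defines $\tilde\Pi_n$, and (10) gives the bound of Proposition 2 for every limit point of $\Pi_N$.

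The law $\tilde\Pi_n$ does not depend on the limit point. Taking $n\ge2^d$ and letting $n\to\infty$ shows that the limit point is unique. This proves Proposition 1(iii) and Proposition 2. ∎

### A.3 Prior mass of circuits: Proposition 3

*The vector field.* Number the nodes of a circuit for $g$ from $0$ to $k-1$: first the constant 1, then the inputs, then the gates in topological order. By adding gates, we may assume that $k$ exceeds a large constant. Let $z^*\in\{\pm1\}^k$ be the node values on input $a$.

Let $\psi(x)=(3x-x^3)/2$. It plays the role of the restoring organ of von Neumann (1956): it maps $[-2,2]$ into $[-1,1]$, and $|\psi(\pm1+x)\mp1|\le2x^2$ for $|x|\le1$. Set
$$\Phi_j(z)=\psi(z_j)\ \text{ for an input},\qquad\Phi_j(z)=\psi\Big(\frac{1-z_i-z_{i'}-z_iz_{i'}}2\Big)\ \text{ for a gate with parents }i,i'.$$
Define $P:\mathbb R^k\to\mathbb R^k$, homogeneous of degree 7, by $P_0=0$ and
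$$P_j(u)=u_0^7\big(\Phi_j(u/u_0)-u_j/u_0\big).$$

Let $\tilde P$ be obtained from $P$ by replacing each monomial with the corresponding product of monic Hermite polynomials. Let $e\sim\mathcal N(0,I_k)$, let $y=\langle u,e\rangle+sZ$ with $Z$ independent of $e$, and let $r=|u|^2+s^2$. Gaussian integration by parts gives
$$\mathbb E[e\tilde P(e)^T]=0,\qquad\mathbb E[e\varphi(y)]=m(r)u,\qquad\mathbb E[\tilde P(e)\varphi(y)]=\alpha\sigma_wm_7(r)P(u),$$
where $m_7(r)=\mathbb E\tanh^{(7)}(\sqrt rZ)$. By Lemma 1, $m_7(1)\ne0$. Choose $\theta$ so that $\theta\alpha\sigma_wm_7(1)=k^7/L$, and set
$$\Sigma=I+\theta^2\,\mathbb E[\tilde P(e)\tilde P(e)^T],\qquad t(e)=\Sigma^{-1/2}\big(e+\theta\tilde P(e)\big),\qquad\Lambda=(1+k^{16}/L)\,\Sigma^{1/2}.$$
Then $\mathbb E[t(e)t(e)^T]=I$ and $\|\Sigma-I\|\le Ck^{15}/L$. From now on $k$ is fixed and $N$ is large.

*The change of measure.* Let $\mathsf W^l=\sqrt NW^l/\sigma_w$ for $l\ge2$. Let $E^1$ be $W^1$, completed to $k$ columns with auxiliary standard Gaussian variables. Given the $N\times k$ matrix $E^l$, with rows $e_i$, let $T$ have rows $t(e_i)/\sqrt N$. Write $T=F(T^TT)^{1/2}$ with $F^TF=I$. Under a new law $\mathbb Q$, set
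$$\mathsf W^{l+1}=E^{l+1}\Lambda F^T+\mathsf W'(I-FF^T),$$
where $E^{l+1}$ and $\mathsf W'$ are fresh standard Gaussian matrices. In the output row of $E^{L+1}$, we also add $k^2$ to the coordinate of the output node.

The rows of $\mathsf W^{l+1}$ have conditional covariance $I+F(\Lambda^2-I)F^T$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\tfrac14LN\|\Lambda^2-I\|_F^2+Ck^4\le Ck^{33}.$$
For any event $A$, $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$. It therefore suffices to show that the network computes $g$ with $\mathbb Q$-probability at least $1/2$.

*One layer.* Fix $a$. Under $\mathbb Q$ we have $y^l(a)=E^lu^l+s_l\zeta^l$, where $(E^l,\zeta^l)$ is standard Gaussian and independent of the earlier layers. Initially $u^1=(\bar a,0)$ and $s_1=0$. With $x=\varphi(y^l(a))/\sqrt N$ and $v=F^Tx$, the update of $(u,s)$ is
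$$u'=\Lambda v,\qquad s'^2=|x|^2-|v|^2+\sigma_b^2 .$$
We write $\mathcal E(A,B)$ for a term with conditional mean $O(A/L)$ and conditional $L^p$ norms $O_p(B/\sqrt L)$ for all $p$.

Both $T^TT$ and $T^Tx$ are averages of $N$ i.i.d. terms. Let $\bar v$ be the conditional mean of $T^Tx$, and let $\Delta=(T^TT)^{1/2}-I$. Then $\|\Delta\|\le\|T^TT-I\|$, $|v|\le|x|$, and
$$v-\bar v=(T^Tx-\bar v)-\Delta v=(T^Tx-\bar v)-\tfrac12(T^TT-I)\bar v+\tfrac12\Delta^2\bar v-\Delta(v-\bar v).$$
The first expression bounds the $L^p$ norms and the second bounds the mean. Thus $v=\bar v+\mathcal E(k^2,k)$. With $r=|u|^2+s^2$, it follows that
$$\begin{aligned}
u'&=\Big(1+\frac{k^{16}}L\Big)\Big(m(r)u+\frac{k^7m_7(r)}{L\,m_7(1)}P(u)\Big)+\mathcal E(k^2,k),\\
s'^2&=m(r)^2s^2+\mathcal E(k^{15},k),\\
r'&=m(r)^2\big(r+2k^{16}|u|^2/L\big)+\mathcal E(k^{15},k).
\end{aligned}$$
For fixed $k$, the additional drift of $r$ is $O(\alpha^2)$. So $\max_l|r_l-1|\to0$ in probability, as in Proposition 1(i).

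Let $\omega=s^2/r$ and $z=u/u_0$. Stop if $r$ leaves a small fixed neighbourhood of 1, if $\omega>1/2$, or if $\max_j|z_j|>2$. Before stopping, $u_0\ge c/\sqrt k$.

We also stop if a noise term exceeds $N^{-0.4}$, and set that term to zero. This has probability $O(N^{-p})$ for every $p$, so it does not affect the bounds. Expanding the ratios to second order gives
$$\begin{aligned}
\omega'&=(1-\lambda)\omega+\mathcal E(k^{15},k),&\lambda&\ge ck^{16}/L,\\
z_j'&=(1-\lambda')z_j+\lambda'\Phi_j(z)+\mathcal E(k^3,k^{3/2}),&\lambda'&\ge ck^6/L .
\end{aligned}$$

*All layers.* Take $\eta=1/200$. On a block of the length required by Lemma 2, the conditional means of the noise add up to $O(1/k)$ and its conditional variances to $O(k^{-3})$. The increments are $o(1)$.

Freedman's inequality states that a martingale with increments at most $\beta$ and total conditional variance at most $V$ reaches $\pm x$ with probability at most $2\exp(-x^2/(2V+2\beta x))$. Hence the hypothesis of Lemma 2 holds for all the recursions, except with probability $e^{-ck^3}+o(1)$.

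On this event, Lemma 2 and induction on $l$ give three bounds: $\omega\le2\eta$, $|z_j-z_j^*|\le4\eta$ for the inputs, and $|z_j|\le1+2\eta$ for the gates. In particular, the process is not stopped by $\omega$ or $z$.

Suppose that the parents of gate $j$ remain within $4\eta$ of their correct values from some layer onwards. From that layer onwards, $|\Phi_j(z)-z_j^*|\le2(9\eta)^2\le\eta$. By Lemma 2, after $CL/k^6$ more layers, $z_j$ also remains within $4\eta$ of $z_j^*$. All gates are therefore correct after $CL/k^5<L$ layers.

The output is $k^2u_0z_{\rm out}+\sqrt rZ$, and it has the sign of $g(a)$ except with probability $e^{-ck^3}$. A union bound over the $2^d\le2^k$ inputs concludes. ∎

### A.4 Proof of Theorem 1

The first inequality is the standard Occam bound; compare Buzaglo et al. (2024). A function with error above $\epsilon$ fits the sample with probability at most $e^{-n\epsilon}$, and the conditioning event has mass at least $\Pi(g)$. So $\mu(g'\ne g)>\epsilon$ has probability at most $e^{I(g)-n\epsilon}$. Integrating over $\epsilon$ gives $R_n\le(I(g)+1)/n$. The second inequality is Proposition 3.

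Next we prove the last claim. Let $a_1,\dots,a_{n+1}$ be i.i.d. with law $\mu$. Let $A$ be the event that $g'$ agrees with $g$ at the first $n$ inputs, and let $A'=A\cap\{g'(a_{n+1})\ne g(a_{n+1})\}$. Then
$$R_n(g,\mu)=\mathbb E\big[\Pi(A')/\Pi(A)\big].$$
The event $A$ contains a lookup table of size $O(nd)$. By Proposition 3, $\Pi(A)\ge\exp(-C(nd)^{33})$.

Take $m=\lceil C'(nd)^{34}\rceil$ with $C'$ large, so that $m\ge\max(96n,d,n_0)$ and $e^{-m}\le\Pi(A)/m$. By Proposition 2, replacing $\Pi$ with $\tilde\Pi_m$ changes the probabilities of $A$ and $A'$ by at most $2\Pi(A)/m$. The posterior under $\tilde\Pi_m$ therefore has expected error at most $R_n(g,\mu)+8/m$. Some function in the support of $\tilde\Pi_m$ does at least as well, and its size is at most $m^{b_0}$.

For the third inequality, take $n=n(g)$. For every $\mu$, some circuit of size at most $m^{b_0}$ has error at most $1/3$. We conclude as in Goldmann et al. (1992). By the minimax theorem, there is a distribution on such circuits that is correct with probability at least $2/3$ at every input. By Hoeffding's inequality, the majority of $O(d)$ independent draws is correct at all $2^d$ inputs with positive probability. ∎

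### A.5 Proof of Proposition 4

(i) Let $K$ be a limit point, and let $K_0v=0$. Since $\tau=0$, the process $v^TK_tv$ is a non-negative local martingale started at 0, so it vanishes. A $\mathcal N(0,K_1)$ vector therefore lies in the range of $K_0$, which consists of the affine functions of $a$.

(ii) Fix $T$, and apply the proof of Proposition 1(ii) to the last $\lfloor T\beta_q\rfloor$ layers. Since $\beta_q/N\to0$, the martingale vanishes in the limit. Each correlation then follows, for a time $T$ and from some initial value in $[-1,1]$, the equation
$$\dot x=\kappa(x)-\kappa(1)x=(1-x)\sum_{j\ge3}p_j\sum_{i<j}(1-x^i).$$
The right side is positive on $[-1,1)$. So $x_T\to1$ as $T\to\infty$, uniformly in the initial value. All outputs thus have the same sign with probability tending to 1.

(iii) Here $K_1$ is deterministic, and $K_1(a,b)$ depends only on $\langle a,b\rangle$. The Fourier–Walsh coefficients of $y\sim\mathcal N(0,K_1)$ are therefore independent, with variances that depend only on their degree. Let $D=\binom d{\lfloor d/2\rfloor}$, let $\xi$ be the coefficient of $g$, and let $\|\cdot\|_1$ denote the mean absolute value on the cube.

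If $\operatorname{sign}y=g$, then $\|y\|_1=\xi$, and so $\|y-\xi g\|_1\le2\xi$. If $\xi$ has variance 0, the event $\operatorname{sign}y=g$ is null. Otherwise we normalize this variance to 1.

Let $y'$ be the part of $y-\xi g$ of degree $\lfloor d/2\rfloor$. Anderson's inequality states that translating a symmetric convex set does not increase its centred Gaussian measure. Applied conditionally on $\xi$ and on the other degrees, it gives
$$\mathbb P(\operatorname{sign}y=g)\le\mathbb P\big(\|y'\|_1-2\xi\le0\big).$$
The variable $\|y'\|_1-2\xi$ has mean $\sqrt{2(D-1)/\pi}$ and is a $\sqrt5$-Lipschitz function of $D$ independent standard Gaussian variables. By Gaussian concentration, the probability is at most $\exp(-(D-1)/(5\pi))$. ∎
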